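# How Many Pure Items Does It Take to Learn a Q-Matrix? Sharp Minimax Thresholds for Main-Effect Diagnostic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu (2026) identifies the Q-matrix from ranks of unfolded population tensors when each of the $K$ attributes has two pure items, and proposes turning the argument into an estimator. We determine how far this program can go in the worst case. We consider polynomially long tests of monotone binary items, with fixed bounds on the guessing and slipping of pure items. Effects are at least inverse-polynomial, and every attribute profile has at least a fixed fraction of its uniform probability. Items may have many attributes and large coefficients.

Under the additive model, two pure items per attribute allow exact recovery from polynomially many subjects. Under the linear logistic model, the same design requires $\exp\{\Theta(K)\}$ subjects. The number of pure items per attribute needed for a polynomial sample size has a sharp threshold. It is $(\log K)/I_{\rm C}$ for the logistic model and $(\log K)/I_{\rm KL}$ for the reduced RUM, where $I_{\rm C}$ and $I_{\rm KL}$ are the Chernoff and Kullback–Leibler information of the noisiest permitted pure item. Below each threshold we find the exact power of $K$ in the logarithm of the sample size. The upper bounds do not address computation.

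**Keywords:** Cognitive diagnostic model; Minimax lower bound; Pure items; Q-matrix; Sample complexity; Tensor unfolding

## 1. Introduction

A cognitive diagnostic model (CDM) explains responses to $J$ items through $K$ binary latent attributes. Its Q-matrix records which attributes each item measures. Three standard main-effect CDMs differ only in their link function: the additive CDM (ACDM; de la Torre, 2011), the reduced reparameterized unified model (rRUM; DiBello et al., 2012), and the linear logistic model (LLM; Maris, 1999).

Much of the theory asks whether the population distribution determines $Q$ (Liu et al., 2013; Gu and Xu, 2021). Gu (2025, 2026) gave a constructive answer. With two pure items per attribute, ranks of tensor unfoldings reveal $K$ and $Q$, and the procedure does not depend on the link. Other work relaxes the pure-item requirement for identifiability (Lee and Gu, 2025; Lin and Xu, 2026). On the estimation side, Halpern et al. (2015) obtain consistency from known pure items. Gu et al. (2026) give finite-sample spectral guarantees for additive models in a regime where individual profiles can be recovered.

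Gu (2026, Section 4) leaves open a sample version of tensor unfolding, with singular values replacing ranks. One obstacle is immediate. The certificate for a multi-attribute item asks whether a rank exceeds $2^{K-1}$, whereas an empirical unfolding from $N$ subjects has rank at most $N$. We ask whether this exponential cost belongs to the certificate or to the problem, and how many additional pure items remove it.

For the parameter class of Section 2.1, the answer depends on the link. Under the ACDM the cost is avoidable. Under the LLM no estimator avoids it, and polynomial sample sizes begin only when the pure items can classify entire attribute profiles. Under the rRUM they begin strictly earlier. To our knowledge, these thresholds and the exponent curves below them are new.

Several tools come from elsewhere. The generating-function and three-lines arguments follow work on population recovery by De et al. (2017) and Polyanskiy et al. (2017). Their exponent $1/3$ for bit-flip noise reappears as the left endpoint of our rRUM curve. We also use a polynomial of Špalek (2008). The use of unequal weights to make a threshold function hard is inspired by Sherstov (2013).

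Section 2 sets up the problem and gives an example. Section 3 states the results, and Section 4 discusses their scope. The Appendix contains all proofs.

## 2. Learning the Q-Matrix from a Finite Sample

### 2.1. Model Setup

The attribute vector $\mathbf A$ has proportions $p_\alpha$. The responses $R_1,\dots,R_J\in\{0,1\}$ are independent given $\mathbf A$, with

$$\theta_j(\alpha)=\mathbb P(R_j=1\mid \mathbf A=\alpha)=f\Big(\beta_{j0}+\sum_k\beta_{jk}\alpha_k\Big)\in[0,1],\qquad \beta_{jk}\ge0 \text{ for } k\geq 1. \tag{1}$$

Here $q_{jk}=1$ exactly when $\beta_{jk}>0$, and zero rows are allowed. The function $f$ is the identity for the ACDM, the exponential for the rRUM, and the logistic function for the LLM.

We measure the strength of an entry of $Q$ by

$$G_{jk}=\mathbb E\operatorname{Var}\{\theta_j(\mathbf A)\mid \mathbf A_{-k}\}=\min_\varphi\ \mathbb E\{\theta_j(\mathbf A)-\varphi(\mathbf A_{-k})\}^2. \tag{2}$$

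This is the loss in the discrimination index of de la Torre and Chiu (2016) when attribute $k$ is dropped from the full attribute set.

Fix constants $g,s>0$ with $g+s<1$, together with $0<\lambda\le\min(g,s)$, $\gamma\in(0,1)$ and $b>1$. Let $K\to\infty$, with integers $m\ge2$ and $J$ satisfying

$$m/\log K\to c\in[0,\infty),\qquad mK<J\le K^b .$$

Put $\delta=K^{-b}$. Implied constants depend only on the fixed constants and on $c$.

**Definition 1.** For each link, the parameter class consists of the models with $K_0\le K$ attributes that satisfy the following conditions.

- **(C1)** Each attribute has $m$ pure items with guessing probabilities in $[\lambda,g]$ and slipping probabilities in $[\lambda,s]$. We fix $m$ such items and call them its *anchors*.
- **(C2)** $p_\alpha\ge\gamma2^{-K_0}$ for every $\alpha$.
- **(C3)** $G_{jk}\ge\delta$ whenever $q_{jk}=1$.

The *sample complexity* $N^*$ is the least number of independent subjects for which some estimator returns $Q$, up to column permutation, with probability at least $2/3$ throughout the class.

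For $m=2$, these are quantitative versions of Gu's pure-item, positivity and non-degeneracy assumptions. The estimator knows the class. It is not told $K_0$, which items are anchors, or any model parameter.

### 2.2. The Information in a Pure Item

Let $P_0=\mathrm{Bernoulli}(g)$ and $P_1=\mathrm{Bernoulli}(1-s)$ be the response laws of a non-master and a master on the noisiest anchor. Define the strictly convex function

$$\psi(t)=\log\big\{g^{1+t}(1-s)^{-t}+(1-g)^{1+t}s^{-t}\big\},$$

which vanishes at $-1$ and $0$. Set

$$I_{\rm C}=-\min_{-1\le t\le0}\psi(t),\qquad I_{\rm KL}=\psi'(0)=\mathrm{KL}(P_0\Vert P_1),\qquad \mathcal E(c)=\max_{0\le t\le1}\frac{t-c\psi(t)}{1+2t}. \tag{3}$$

Convexity gives $I_{\rm C}<I_{\rm KL}$ and shows that $\mathcal E(c)>0$ exactly when $c<1/I_{\rm KL}$. Also, $\mathcal E(c)\le\mathcal E(0)=1/3$.

Write $P_i^m$ for the $m$-fold product of $P_i$. The overlap of the two products is $\omega_m=\sum_r\min\{P_0^m(r),P_1^m(r)\}$.

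### 2.3. A Toy Example Showing How an Attribute Can Hide

Let $K=3$ with uniform proportions. Suppose an item has success probability $1/2$ when $\alpha_1=\alpha_2=1$, and $0$ otherwise. This is a limit of both LLM and rRUM items, and it does not measure attribute 3.

Now lower the success probability of profile $110$ to $1/3$, so that the item does measure attribute 3. Also change the proportions of $110,100,010,000$ to $(3,1,1,3)/16$. The probabilities $\mathbb P(\mathbf A=\alpha,R_j=1)$ are all unchanged. The only difference is the pattern $(1,-1,-1,1)/16$ among subjects who answer incorrectly. Seen through anchors with laws $P_0,P_1$, it produces total variation distance $(1-\omega_m)^2/8$.

With many attributes, such an alternating pattern becomes exponentially hard to see. However, it also puts exponentially little mass on the profile where the item changed, which violates (C3). Our constructions keep the cancellation while leaving a constant fraction of the mass where the item changes.

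## 3. Sample Complexity Theory

### 3.1. Sharp Thresholds

All three theorems concern the class in Definition 1.

**Theorem 1 (LLM).** *If $c<1/I_{\rm C}$, then*

$$N^*=\exp\{K^{1-cI_{\rm C}+o(1)}\}.$$

*If $c>1/I_{\rm C}$, then $N^*\le K^{O(1)}$. For every fixed $m\ge2$, $N^*=\exp\{\Theta(K)\}$, with constants depending on $m$.*

**Theorem 2 (rRUM).** *If $c<1/I_{\rm KL}$, then*

$$N^*=\exp\{K^{\mathcal E(c)+o(1)}\}.$$

*If $c>1/I_{\rm KL}$, then $N^*\le K^{O(1)}$.*

**Theorem 3 (ACDM).** *For every $c\geq 0$, and in particular for $m=2$, $N^*\le K^{O(1)}$.*

The lower bounds hold even if the estimator is given $K_0$, the anchors, their parameters, and all but one entry of $Q$. The constant $\gamma$ may be arbitrarily close to one. The lower bounds also apply to all-effect CDMs, which contain these models. In particular, no refinement of tensor unfolding that covers all links can succeed throughout the two-anchor class with $\exp\{o(K)\}$ subjects.

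For $g=s=0.2$, the thresholds are about $1.20\log K$ pure items per attribute for the rRUM and $4.48\log K$ for the LLM. The table gives the power of $K$ in $\log N^*$.

| Model | $c=0$ | $c=0.5$ | $c=1$ | $c=2$ | $c=5$ |
|---|---|---|---|---|---|
| ACDM | poly | poly | poly | poly | poly |
| rRUM | 0.333 | 0.137 | 0.010 | poly | poly |
| LLM | 1 | 0.888 | 0.777 | 0.554 | poly |

Here "poly" means that $N^*$ itself is polynomially bounded.

**Remark 1.** The two thresholds reflect different classification demands. For the LLM, both kinds of attribute misclassification must have probability roughly $1/K$, which leads to Chernoff information. For the rRUM, only the probability of calling a master a non-master must be this small. The other error may remain constant, which leads to Kullback–Leibler information.

### 3.2. Lower Bounds via One-Sided Perturbations

Put $n=K-1$. For a signed measure $\mu$ on $\{0,1\}^n$, its image in the anchor responses is

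$$W\mu=\sum_x\mu(x)\bigotimes_{k=1}^nP_{x_k}^m .$$

**Definition 2.** Let $\ell(x)=\sum_kw_kx_k$ have positive integer weights, and let $\Gamma=\{\ell=\tau\}$ be nonempty. A signed measure $\mu$ is *one-sided* if it has total mass zero, satisfies $\|\mu\|_1\le32$, equals $1/|\Gamma|$ at each point of $\Gamma$, and vanishes where $\ell>\tau$.

**Proposition 1.** *For large $K$, every one-sided $\mu$ gives $N^*\ge1/\|W\mu\|_1$ under the LLM. If $\Gamma=\{(1,\dots,1)\}$, the same holds under the rRUM.*

**Proposition 2.** *The following hold for large $K$.*

*(a) Some one-sided $\mu$ satisfies*

$$\|W\mu\|_1\le32K^2\exp\{-\min(\lfloor n/50\rfloor,\ n\omega_m/8)\}.$$

*(b) Let $c<1/I_{\rm KL}$ and fix $0<\xi<\mathcal E(c)$. Some one-sided $\mu$ with $\Gamma=\{(1,\dots,1)\}$ satisfies*

$$\|W\mu\|_1\le16K^{m/2}\exp\{-\lfloor K^{\mathcal E(c)-\xi}\rfloor\}.$$

### 3.3. Upper Bounds via Null Vectors of Unfoldings

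Gu's first certificate says that the four-row unfolding of a pure pair has rank at most two. We use two explicit left null vectors of this unfolding. Instead of estimating the whole matrix, we test these vectors against a few combinations of its columns.

Call a function *simple* if it is a product of at most two functions of the form (1), with the link of the class.

**Definition 3.** The class has *proxies of size $V\ge1$* if the following holds for every model satisfying (C1). Given a simple $\varphi$, choose any $\max(1,m-2)$ anchors of each attribute appearing in it. Then some function $\widehat\varphi$ of their responses satisfies $|\widehat\varphi|\le V$ and

$$\max_\alpha\big|\mathbb E(\widehat\varphi\mid\mathbf A=\alpha)-\varphi(\alpha)\big|=O(\delta^8+\delta^{-2}\Delta). \tag{4}$$

The same $\widehat\varphi$ must satisfy (4) whenever the anchors' guessing and slipping probabilities are changed by at most $\Delta\in[0,\delta^2]$.

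**Proposition 3.** *If the class has proxies of size $V$, then $N^*\le K^{O(1)}V^3$ for large $K$.*

**Proposition 4.** *Proxies of the following sizes exist.*

*(a) For the ACDM, $V=O(1)$.*

*(b) For the LLM, $\log V\le\min\{O(K),\,K^{1-cI_{\rm C}+o(1)}\}$.*

*(c) For the rRUM, $\log V\le K^{\mathcal E(c)+o(1)}$ if $c<1/I_{\rm KL}$, and $\log V=O(\log K)$ if $c>1/I_{\rm KL}$.*

## 4. Discussion

Population tensor unfolding needs only two pure items per attribute and treats all links alike. Over the class in Definition 1, a procedure with polynomial sample size cannot keep both features. Theorems 1–3 give, to first order, the number of pure items that each link requires.

These are worst-case statements for growing $K$. The hard examples use high-order dependence among attributes and an item with many attributes and large coefficients. Further restrictions can change the answer. For instance, if every item measures $O(\log K)$ attributes, the product in (A.5) has $O(\log K)$ factors. Our proof then gives polynomial sample size for all three links with $m=2$.

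We do not decide whether $N^*$ is polynomial exactly at a threshold. We also leave open whether a polynomial-time estimator attains the thresholds.

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 65:181–237.

De, A., O'Donnell, R., and Servedio, R. A. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika*, 76:179–199.

de la Torre, J. and Chiu, C.-Y. (2016). A general method of empirical Q-matrix validation. *Psychometrika*, 81:253–273.

DiBello, L. V., Stout, W. F., and Roussos, L. A. (2012). Unified cognitive/psychometric diagnostic assessment likelihood-based classification techniques. In *Cognitively Diagnostic Assessment*, pages 361–389. Routledge.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

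Gu, Y. (2026). Constructive Q-matrix identifiability via novel tensor unfolding. *Psychometrika*, 91:131–150.

Gu, Y., Huang, C., and Xu, Z. (2026). CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31:449–472.

Halpern, Y., Horng, S., and Sontag, D. (2015). Anchored discrete factor analysis. arXiv:1511.03299.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53.

Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, J., Xu, G., and Ying, Z. (2013). Theory of self-learning Q-matrix. *Bernoulli*, 19:1790–1817.

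Maris, E. (1999). Estimating multiple classification latent class models. *Psychometrika*, 64:187–212.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Sherstov, A. A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 33:73–96.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

# Appendix

## A. Proofs of the Main Results

We use three lemmas, proved in Section B.

**Lemma A.1 (Špalek, 2008).** *For each integer $d\ge2$ there is a real polynomial $D(z)=\sum_{w=0}^{d^2}D_wz^w$ that is divisible by $(z-1)^d$ and satisfies $D_0=1$ and $\sum_w|D_w|\le16$.*

**Lemma A.2.** *Let $y$ be a complex function of $m$ responses with $|y|=1$, and let $U_i$ be its mean under $P_i^m$. Suppose $t\in[0,1]$, $a\in(0,1]$ and $B:=a^te^{m\psi(t)}\le1/2$. If $|U_0-U_1|\ge32B$, then*

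$$1-|U_1|^2\ge \frac{a|U_0-U_1|^2}{32B}.$$

**Lemma A.3** (a dual form of De et al., 2017, Theorem 4.1)**.** *Let $0<h\le1/2$ and $0<\varepsilon<1$. There is a complex measure $\sigma$ on the circle $|w-1+h|=h$, of total variation at most $\varepsilon^{-1/h}$, such that every polynomial $F$ satisfies*

$$\Big|F(0)-\int F\,d\sigma\Big|\le\varepsilon\max_{|w|\le1}|F(w)|.$$

We also record standard binomial estimates. For fixed $t\in[-1,1]$, put

$$x_t=(1-g)^{1+t}s^{-t}e^{-\psi(t)},\qquad I_0(t)=t\psi'(t)-\psi(t),\qquad I_1(t)=I_0(t)+\psi'(t).$$

Then $x_t$ increases in $t$, with $x_{-1}=s$ and $x_0=1-g$. The response law with wrong-answer probability $x_t$ has divergence $I_i(t)$ from $P_i$. If $X$ counts wrong answers among $m'\ge1$ responses, Stirling's formula and Chernoff's bound give

$$\begin{aligned}
P_i^{m'}(X=\lceil m'x_t\rceil)&\ge e^{-m'I_i(t)-O(\log(m'+1))},\\
P_1^{m'}(X\ge m'x_t)&\le e^{-m'I_1(t)},\\
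P_0^{m'}(X<m'x_t)&\le e^{-m'I_0(t)}\qquad(t\le0).
\end{aligned}\tag{A.1}$$

At the minimizer $t_{\rm C}$ of $\psi$, both $I_0$ and $I_1$ equal $I_{\rm C}$.

### A.1. Proof of Proposition 1

We construct two models with $K$ attributes. Every anchor has guessing $g$ and slipping $s$. One further item $j$ is described below, and all remaining items are fair coins. Write profiles as $(x,\alpha_K)$.

Let $\kappa=(1-\gamma)/34$. Let $\nu$ be the law obtained by drawing uniformly from $\Gamma$ and then, with probability $1/2$, flipping a uniformly chosen coordinate. For $v=0,1$, define

$$\begin{aligned}
p^v(x,0)&=\gamma2^{-K}+\kappa|\mu(x)|+v\kappa\mu(x),\\
p^v(x,1)&=\gamma2^{-K}+(1-\gamma-\kappa\|\mu\|_1)\,\nu(x).
\end{aligned}$$

These are probability distributions satisfying (C2), and the coefficient of $\nu$ is at least $2\kappa$. For $x\in\Gamma$ we have $p^v(x,0)=(\chi+v\kappa)/|\Gamma|$, where $\chi=\gamma|\Gamma|2^{-K}+\kappa$. In particular, $\chi+\kappa\le1$.

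Let $\theta^0_j$ equal $0$, $1/2$ or $1$ according as $\ell(x)$ is below, equal to or above $\tau$. Let $\theta^1_j$ agree with it except on $\Gamma\times\{0\}$, where $\theta^1_j=\chi/\{2(\chi+\kappa)\}$.

Then $p^0\theta_j^0=p^1\theta_j^1$ everywhere. On $\Gamma$ this holds by construction, below $\tau$ both sides vanish, and above $\tau$ we have $\mu=0$. The two laws of $(\mathbf A,R_j)$ therefore differ only on $\{A_K=0,R_j=0\}$, where the difference is $\kappa\mu$. Hence the response laws have total variation distance $\kappa\|W\mu\|_1/2$.

Next we check (C3). An edge $\{\alpha,\alpha'\}$ of the cube in direction $k$ contributes to $G_{jk}$ the amount

$$\frac{p_\alpha p_{\alpha'}}{p_\alpha+p_{\alpha'}}\{\theta_j(\alpha)-\theta_j(\alpha')\}^2\ge\tfrac12\min(p_\alpha,p_{\alpha'})\{\theta_j(\alpha)-\theta_j(\alpha')\}^2.$$

For $k\le n$, flipping coordinate $k$ moves every point of $\Gamma$ out of $\Gamma$. The corresponding edges with $\alpha_K=1$ give $G_{jk}\ge\kappa/(8n)$ in both models. In model 1, the edges over $\Gamma$ in direction $K$ give $G_{jK}\ge\kappa^3/8$. Each anchor has strength at least $\gamma(1-g-s)^2/4$. All these bounds strictly exceed $\delta$ for large $K$.

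Finally, $\theta^v_j$ is the limit as $T\to\infty$ of the LLM item

$$f\{T(\ell(x)-\tau)-v\beta(1-\alpha_K)\},\qquad\text{where } f(-\beta)=\frac{\chi}{2(\chi+\kappa)}.$$

If $\Gamma=\{(1,\dots,1)\}$, it is also the limit of the rRUM item

$$\tfrac12e^{T(\ell(x)-\tau)}\{\chi/(\chi+\kappa)\}^{v(1-\alpha_K)}.$$

For large finite $T$, both models belong to the class. Their Q-matrices are inequivalent and differ only in $q_{jK}$.

Success probability $2/3$ under both models forces their $N$-fold products to have total variation distance at least $1/3$. That distance is at most $N$ times the one-subject distance. Letting $T\to\infty$ gives $N^*\ge2/(3\kappa\|W\mu\|_1)\ge1/\|W\mu\|_1$. ∎

### A.2. Proof of Proposition 2

**Part (a).** Take $\ell(x)=\sum_{k=1}^nkx_k$, and let $\Gamma=\{\ell=\tau\}$ be a largest level set. Then $\tau>0$ and $2^n/|\Gamma|\le K^2$. Apply Lemma A.1 with $d=\lfloor n/50\rfloor$, and set

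$$\widetilde\mu(x)=D_{\tau-\ell(x)}/|\Gamma|,$$

where $D_w=0$ outside $0\le w\le d^2$. Since no level set is larger than $\Gamma$, we have $\|\widetilde\mu\|_1\le16$.

Fourier inversion gives

$$W\widetilde\mu=\frac{2^n}{|\Gamma|}\int_{-\pi}^{\pi}D(e^{iy})e^{-i\tau y}\bigotimes_{k=1}^n\frac{P_0^m+e^{iky}P_1^m}{2}\ \frac{dy}{2\pi}. \tag{A.2}$$

Separate the common part $\min(P_0^m,P_1^m)$ from the two laws. The $k$th factor then has $\ell_1$-norm at most

$$1-\omega_m+\omega_m|\cos(ky/2)|\le\exp\{-\tfrac12\omega_m\sin^2(ky/2)\}.$$

If $2\pi/n\le|y|\le\pi$, then $|\sum_k\cos ky|\le\pi/|y|\le n/2$. Hence $\sum_k\sin^2(ky/2)\ge n/4$, and the integrand in (A.2) has norm at most $16e^{-n\omega_m/8}$.

If $|y|\le2\pi/n$, we use that $y\mapsto D(e^{iy})$ vanishes to order $d$ at zero. Taylor's theorem gives

$$|D(e^{iy})|\le16\frac{(d^2|y|)^d}{d!}\le16(ed|y|)^d\le16e^{-d}.$$

Thus $\|W\widetilde\mu\|_1\le16K^2\exp\{-\min(d,n\omega_m/8)\}$.

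Obtain $\mu$ by subtracting the total mass of $\widetilde\mu$ at the point $x=0$. Because $W$ preserves total mass, this at most doubles both $\|\widetilde\mu\|_1$ and $\|W\widetilde\mu\|_1$. The resulting measure is one-sided and satisfies the claimed bound.

**Part (b).** Write $\mathcal E=\mathcal E(c)$, and let $t$ attain the maximum in (3). Put

$$d=\lfloor K^{\mathcal E-\xi}\rfloor,\qquad a=K^{2\mathcal E-1},\qquad B=a^te^{m\psi(t)}=K^{-\mathcal E+o(1)}.$$

The last equality uses $(1+2t)\mathcal E=t-c\psi(t)$. Note that $a\le1$, $d^2=o(n)$ and $dB\to0$.

Take $\ell(x)=\sum_kx_k$ and $\tau=n$. With $D$ from Lemma A.1, set $\mu(x)=D_w/\binom nw$ when $x$ has $w$ zeros. This measure is one-sided.

Let $X_k$ count the wrong answers on the anchors of attribute $k$. The generating polynomial of the histogram of $X_1,\dots,X_n$ under $W\mu$ is

$$\Psi(y_0,\dots,y_m)=\sum_wD_wU_0^wU_1^{n-w},\qquad U_i=\sum_{r=0}^mP_i^m(X=r)\,y_r.$$

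By symmetry, $W\mu$ is constant on response patterns with the same histogram. So $\|W\mu\|_1$ is the sum of the absolute coefficients of $\Psi$. There are at most $K^m$ coefficients, and Cauchy–Schwarz and Parseval give

$$\|W\mu\|_1\le K^{m/2}\max_{|y_0|=\dots=|y_m|=1}|\Psi|.$$

On this torus, $|U_0|,|U_1|\le1$. We distinguish two cases.

Suppose $|U_0-U_1|\le1/(e^2d)$. As a polynomial in $U_0$, $\Psi$ vanishes to order $d$ at $U_1$. Taylor's theorem along the segment between them gives

$$|\Psi|\le16\binom{d^2}{d}|U_0-U_1|^d\le16e^{-d}.$$

Otherwise $|U_0-U_1|\ge32B$ for large $K$, and Lemma A.2 gives $1-|U_1|^2\ge a/(32e^4Bd^2)$. Since $na/(Bd^2)=K^{\mathcal E+2\xi+o(1)}$, it follows that

$$|\Psi|\le16|U_1|^{n-d^2}\le16e^{-d}.\qquad∎$$

### A.3. Proof of Proposition 3

Put $\varepsilon=\delta^8$ and $\eta=\varepsilon/V$. Enlarge the class by replacing $\delta$ with $\delta/4$ in (C3). Let $M,M'$ be two models in the enlarged class whose response laws are within $\eta$ in total variation. Primes refer to $M'$. Any statistic bounded by $O(V)$ has expectations within $O(\varepsilon)$ under the two models.

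Steps 1–3 show that $Q$ and $Q'$ are equivalent. Step 4 constructs the estimator.

**Step 1: Null vectors.** Let $i,i'$ be two anchors of attribute $k$ in $M$. Let $Y_i$ be the increasing affine function of $R_i$ with $\mathbb E(Y_i\mid\mathbf A)=A_k$, and define $Y_{i'}$ likewise. Their coefficients are bounded. The statistics

$$H_1=Y_i-Y_{i'},\qquad H_2=Y_i(1-Y_{i'})$$

have conditional mean zero in $M$. Hence $\mathbb E(H_rS)=0$ for every function $S$ of the other responses, and so

$$\mathbb E'(H_rS)=O(\varepsilon)\quad\text{whenever }|S|=O(V). \tag{A.3}$$

Write $u_i=\mathbb E'(Y_i\mid\mathbf A')$. The conditional means of $H_1,H_2$ in $M'$ are $h_1=u_i-u_{i'}$ and $h_2=u_i(1-u_{i'})$.

Call the pair *isolated in $M'$* if these are the only items measuring some attribute of $M'$. In that case $m=2$ and they are its anchors. We claim that a pair which is not isolated satisfies

$$\mathbb E'h_1^2+\mathbb E'h_2^2=O(\varepsilon). \tag{A.4}$$

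Suppose first that $\{i,i'\}$ is not the anchor set of any attribute of $M'$. Every attribute of $M'$ then has at least $\max(1,m-2)$ anchors outside the pair. Each $h_r$ is a combination of at most four simple functions with bounded coefficients. Taking $S$ in (A.3) to be the same combination of their $M'$-proxies proves (A.4).

Otherwise the pair is the anchor set of an attribute $l$ of $M'$, and a third item $j$ measures $l$. Item $j$ is not an anchor in $M'$, and $h_r$ depends only on $\alpha_l$. For $v\in\{0,1\}$, let $\varphi_v$ be $\theta'_j$ with $\alpha_l$ fixed at $1-v$. Its proxy uses none of the items $i,i',j$. Taking $S=R_j-\widehat\varphi_v$ gives

$$h_r(v)\,\mathbb E'\big[\mathbb 1(A'_l=v)\,\partial_l\theta'_j\big]=O(\varepsilon),$$

where $\partial_l\theta_j'\in[0,1]$ is the increment in direction $l$. The expectation is at least

$$\mathbb E'\big[\operatorname{Var}'(A_l'\mid\mathbf A'_{-l})(\partial_l\theta_j')^2\big]=G'_{jl}\ge\delta/4.$$

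Thus $h_r(v)=O(\delta^7)$, which again proves (A.4).

**Step 2: Matching the attributes.** Consider a pair that is not isolated. Since $u_i(1-u_i)=h_2-u_ih_1$, we have $\mathbb E'\{u_i(1-u_i)\}^2=O(\varepsilon)$.

Suppose item $i$ measures at least two attributes in $M'$. The function $f$ is 1-Lipschitz on the relevant domain, so (C3) makes both coefficients at least $\sqrt\delta$. On each two-dimensional face in these directions, the linear predictor takes three values that are pairwise at least $\sqrt\delta$ apart. One of them is at least $\sqrt\delta/2$ from both predictor values at which $u_i$ would be $0$ or $1$.

Those two values lie in $f^{-1}([\lambda,1-\lambda])$, near which $f'$ is bounded below. Hence $|u_i(1-u_i)|=\Omega(\sqrt\delta)$ on a quarter of all profiles. By (C2), its mean square is $\Omega(\delta)$, a contradiction.

So $u_i$ depends on at most one attribute. By (C2), each of its values is within $O(\delta^4)$ of $\{0,1\}$. Its mean is $\mathbb EA_k+O(\varepsilon)$, which is bounded away from $0$ and $1$. By monotonicity, item $i$ is therefore pure for some attribute $l$ of $M'$, and

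$$u_i(\alpha)=\alpha_l+O(\delta^4).$$

The bound on $h_1$ and (C2) show that all anchors of $k$ give the same $l$. Set $\pi(k)=l$. For an isolated pair, let $\pi(k)$ be the attribute it measures in $M'$.

The map $\pi$ is injective. An isolated pair shares its attribute with no other item. If non-isolated attributes $k_1\ne k_2$, with anchors $i_1,i_2$, had the same image, then $Y_{i_1}(1-Y_{i_2})$ would have mean at least $\gamma/4$ in $M$ and $O(\delta^4)$ in $M'$. By symmetry, the two models have equally many attributes. Relabel so that $\pi$ is the identity.

Call an attribute *calibrated* if the guessing and slipping probabilities of its $M$-anchors differ by $O(\delta^4)$ between the models. We have shown this unless its anchors form an isolated pair in $M'$. In that case the pair is an anchor set in both models, and we can exchange their roles. Thus an attribute is calibrated unless, in both models, only its two anchors measure it.

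**Step 3: The remaining rows.** The rows of the $M$-anchors agree by Step 2. Let $j$ be any other item. Every attribute that it measures in either model is calibrated.

For simple functions $\varphi$ of calibrated attributes, (4) shows that proxies built from $M$-anchors have bias $O(\delta^2)$ in both models. Comparing the means of $\widehat\varphi$ and $R_j\widehat\varphi$ gives

$$\mathbb E\varphi=\mathbb E'\varphi+O(\delta^2),\qquad \mathbb E(\theta_j\varphi)=\mathbb E'(\theta'_j\varphi)+O(\delta^2).$$

Put $\varphi=\theta_j-\theta_j'$. By linearity, the second relation applies to $\varphi$, and the first applies to $\theta_j'\varphi$ and $\varphi^2$. Hence

$$\mathbb E\varphi^2=\mathbb E'(\theta_j'\varphi)-\mathbb E(\theta_j'\varphi)+O(\delta^2)=O(\delta^2),\qquad \mathbb E'\varphi^2=O(\delta^2).$$

If $q_{jk}\ne q'_{jk}$, then (2) makes one of these quantities at least $\delta/4$. Therefore $Q=Q'$ for large $K$.

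**Step 4: The estimator.** We use tests between convex sets, following Le Cam (1973) and Birgé (1983). This avoids discretizing the $2^K$ proportions.

Put $\xi=\eta/(8J)$. Group the item arrays of the original class into cells according to $Q$ and all the values $\lfloor\theta_j(\alpha)/\xi\rfloor$. For one item, these values are determined by the position of its coefficient vector relative to at most $2^K/\xi$ hyperplanes in dimension at most $K+1$. There are at most $\{O(2^K/\xi)\}^{K+1}$ such positions. The number $L$ of cells thus satisfies

$$\log L=O\{JK(K+\log(1/\xi))\}.$$

Choose one array from each cell $C$. Let $\mathcal P_C$ be the set of response laws it produces as $p$ ranges over (C2) and the relaxed (C3). By (2), $G_{jk}$ is concave in $p$, so $\mathcal P_C$ is compact and convex.

Replacing an array by its representative changes each $\sqrt{G_{jk}}$ by at most $\xi\le\sqrt\delta/2$. It changes the response law by at most $J\xi$. The true law is therefore within $\eta/8$ of the set belonging to its cell.

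By Steps 1–3, sets with inequivalent Q-matrices are at distance at least $\eta$. For each such pair, the minimax theorem provides a $[0,1]$-valued statistic whose ranges of means on the two sets are $\eta$ apart. Decide between the two cells by comparing its sample mean with the midpoint of the gap. Output the Q-matrix of any cell that wins all its comparisons.

By Hoeffding's inequality, the true cell wins all its comparisons with probability at least $1-Le^{-N\eta^2/4}$. On this event the output is correct. So $N^*=O(\eta^{-2}\log(3L))\le K^{O(1)}V^3$. ∎

### A.4. Proof of Proposition 4

For each attribute appearing in $\varphi$, define a binary flag $B_k$ for non-mastery. We use one of two rules:

- flag a wrong answer on a single anchor;
- for $c>0$, flag at least $m'x_t$ wrong answers on $m'=m-2$ anchors.

Let $r_{ik}=\mathbb P(B_k=1\mid A_k=i)$, and let $r_i$ be its value when all anchors have parameters $g,s$. Monotone coupling gives $r_{0k}\ge r_0$ and $r_{1k}\le r_1$. Put $\rho=r_0-r_1$. Every choice below has $\rho\ge\delta$ for large $K$.

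The variables

$$Z_k=\frac{B_k-r_{1k}}{r_{0k}-r_{1k}}$$

are conditionally independent, with conditional means $1-\alpha_k$. Under the perturbation in Definition 3, each flag probability moves by at most $m\Delta$. The new conditional means $z_k$ therefore satisfy

$$\sum_k|z_k-(1-\alpha_k)|\le J\Delta/\rho\le\delta^{-2}\Delta\le1.$$

Let $\Phi$ be the multi-affine extension of $\varphi$. Since $|\varphi|\le1$,

$$|\Phi(\mathbf 1-z)-\varphi(\alpha)|\le\prod_k\{1+2|z_k-(1-\alpha_k)|\}-1=O(\delta^{-2}\Delta).$$

Thus $\Phi(\mathbf 1-Z)$ satisfies (4). This is the usual inversion of anchor noise, as in Halpern et al. (2015). Its size is bounded by

$$|\Phi(\mathbf 1-Z)|\le\prod_k(|Z_k|+|1-Z_k|)\le\exp\{2K\max(r_1,1-r_0)/\rho\}. \tag{A.5}$$

**Part (a).** Use single anchors, so that $\rho=1-g-s$. For the ACDM, $\Phi$ has degree at most two, and its coefficients are nonnegative with sum $\varphi(\mathbf 1)\le1$. Hence $|\Phi(\mathbf 1-Z)|\le\rho^{-2}$.

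**Part (b).** With single anchors, (A.5) gives $\log V=O(K)$. For $c>0$, use the second rule with $t=t_{\rm C}$. By (A.1), $\max(r_1,1-r_0)\le K^{-cI_{\rm C}+o(1)}$, and (A.5) gives the other bound.

**Part (c).** A simple rRUM function has the form $\varphi(\alpha)=\varphi(\mathbf 1)\prod_k\{1-\zeta_k(1-\alpha_k)\}$ with $\zeta_k\in[0,1]$. Define

$$F_z(w)=\varphi(\mathbf 1)\prod_k\{1+(w-1)\zeta_kz_k\}.$$

The conditional mean of $F_Z(w)$ is $F_z(w)$, and $F_z(0)=\Phi(\mathbf 1-z)$. For $|w|\le1$, the $k$th factor has modulus at most $1+2|z_k-(1-\alpha_k)|$, so $|F_z(w)|\le e^2$.

Take $h\le\rho/2$, and let $\sigma$ be given by Lemma A.3 with $\varepsilon=\delta^8$. Then $S=\operatorname{Re}\int F_Z\,d\sigma$ satisfies (4). We next bound its second moment.

Put $v=r_1/\rho^2$. Before perturbation,

$$\mathbb E(Z_k^2\mid A_k=1)\le v,\qquad \mathbb E(Z_k^2\mid A_k=0)\le1+\frac{r_{0k}}{(r_{0k}-r_{1k})^2}\le\frac2\rho+v.$$

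On the circle of Lemma A.3, $2\operatorname{Re}(w-1)=-|w-1|^2/h$ and $|w-1|\le2h$. Expanding the square and using $2/\rho\le1/h$ gives, for either value of $A_k$,

$$\mathbb E\big\{|1+(w-1)\zeta_kZ_k|^2\mid A_k\big\}\le1+4h^2v.$$

Each factor has modulus at most two, so perturbation adds at most $4m\Delta$ to this bound. Consequently,

$$\mathbb E(S^2\mid\mathbf A)\le V_0:=\varepsilon^{-2/h}\exp(4Kh^2v+4).$$

Clipping $S$ to $[-V,V]$ with $V=V_0/\varepsilon$ changes its conditional mean by at most $\varepsilon$. The choice $h=\min\{\rho/2,(Kv)^{-1/3}\}$ therefore gives proxies with

$$\log V=O\Big(\big\{\rho^{-1}+(Kr_1/\rho^2)^{1/3}\big\}\log K\Big). \tag{A.6}$$

If $c=0$, single anchors give the exponent $1/3$.

If $c>1/I_{\rm KL}$, take $t=0$. Then $r_0\to1/2$ by the central limit theorem and $Kr_1\to0$ by (A.1). Hence $\log V=O(\log K)$.

Finally, let $0<c<1/I_{\rm KL}$, and let $t>0$ maximize $\Xi(t)=\{t-c\psi(t)\}/(1+2t)$ on $[0,1]$. Since $I_1(t)>I_0(t)$, (A.1) gives $\rho\ge K^{-cI_0(t)+o(1)}$ and $r_1\le K^{-cI_1(t)+o(1)}$. The power of $K$ in (A.6) is thus at most $\max(e_1,e_2)+o(1)$, where

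$$e_1=cI_0(t),\qquad e_2=\{1-cI_1(t)+2cI_0(t)\}/3.$$

Direct calculation gives

$$\Xi(t)=\frac{(1-t)e_1+3te_2}{1+2t},\qquad \Xi'(t)=\frac{3(e_2-e_1)}{(1+2t)^2}.$$

If $t<1$, then $\Xi'(t)=0$, so $e_1=e_2=\mathcal E(c)$. If $t=1$, then $\Xi'(1)\ge0$, so $e_1\le e_2=\mathcal E(c)$. In both cases $e_1\le1/3$, which also confirms that $\rho\ge\delta$. ∎

*Proof of Theorems 1–3.* Propositions 3 and 4 give all the upper bounds.

Applying (A.1) at $t_{\rm C}$ gives $\omega_m\ge K^{-cI_{\rm C}+o(1)}$. For fixed $m$, $\omega_m$ is a positive constant. Propositions 1 and 2(a) then give the lower bounds in Theorem 1.

Since $K^{m/2}=\exp\{O(\log^2K)\}$ and $\xi$ is arbitrarily small, Propositions 1 and 2(b) give the lower bound in Theorem 2. ∎

## B. Proofs of Supporting Results

### B.1. Proof of Lemma A.1

Let $\mathcal X=\{0,2\}\cup\{1^2,\dots,d^2\}$. For $w\in\mathcal X$, take $D_w$ proportional to $\prod_{x\in\mathcal X\setminus\{w\}}(w-x)^{-1}$, normalized so that $D_0=1$. Set all other coefficients to zero. These divided-difference weights annihilate every polynomial of degree at most $d$, which gives the required divisibility.

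For nonzero $w\in\mathcal X$, we have $|D_w|=\prod_{x\in\mathcal X\setminus\{0,w\}}x/|x-w|$. Therefore

$$|D_{i^2}|=\frac{2}{|i^2-2|}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac4{|i^2-2|},$$

$$|D_2|\le\prod_{i\ge1}\frac{i^2}{|i^2-2|}=\frac{\pi\sqrt2}{|\sin(\pi\sqrt2)|}<5.$$

The total is at most $1+5+4+\sum_{i\ge2}8/i^2<16$. ∎

### B.2. Proof of Lemma A.2

Let $\Lambda=P_0^m/P_1^m$ and $\mathcal B=\{\Lambda>1/a\}$. Write $\mathbb E_i$ for expectation under $P_i^m$. Since $\mathbb E_0\Lambda^t=e^{m\psi(t)}$,

$$P_0^m(\mathcal B)\le B,\qquad \mathbb E_1(\Lambda^2;\mathcal B^c)=\mathbb E_0(\Lambda;\mathcal B^c)\le B/a.$$

We also have the identity

$$P_0^m(\mathcal B^c)(U_0-U_1)=\mathbb E_1\{(y-U_1)\Lambda;\mathcal B^c\}+\mathbb E_0(y-U_0;\mathcal B).$$

The variance of $y$ under $P_i^m$ is $v_i=1-|U_i|^2$. Put $u=|U_0-U_1|$. Cauchy–Schwarz gives $u/2\le\sqrt{Bv_1/a}+\sqrt{Bv_0}$. Using $v_0\le v_1+2u$ and $a\le1$, we obtain

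$$u^2\le16Bv_1/a+16Bu.$$

When $u\ge32B$, the last term is at most $u^2/2$, and the claim follows. ∎

### B.3. Proof of Lemma A.3

Let $M_1$ be the maximum of $|F|$ on the closed unit disc, and let $M_h$ be its maximum on the given circle. Apply Hadamard's three-lines theorem to $F(1-1/z)$ on the strip $1/2\le\operatorname{Re}z\le1/(2h)$. At $z=1$ it gives

$$|F(0)|\le M_1^{1-h/(1-h)}M_h^{h/(1-h)}.$$

If $M_h\le\varepsilon^{1/h}M_1$, the right side is at most $\varepsilon M_1$. Otherwise $|F(0)|\le M_1\le\varepsilon^{-1/h}M_h$. In either case,

$$|F(0)|\le\varepsilon M_1+\varepsilon^{-1/h}M_h.$$

Regard $F$ as the pair of its restrictions to the disc and the circle, normed by the right side. By the Hahn–Banach theorem, $F\mapsto F(0)$ extends with norm at most one to all pairs of continuous functions. By the Riesz theorem, the extension is represented by a measure on the disc of total variation at most $\varepsilon$ and a measure on the circle of total variation at most $\varepsilon^{-1/h}$. The second measure is the required $\sigma$. ∎
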